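# Worst-case Stability of Group Matrix Network Autoregression on Undirected Networks Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the group matrix network autoregression (GMNAR) model rests on a stability condition stated in terms of the group-wise coefficients. In this work, we study how far such a condition can be improved. We fix the coefficients and the proportions in which each node's ties fall into the groups, and consider the largest spectral radius over all pairs of networks with this description. When directed networks are allowed, we give an exact formula for it. For undirected networks, the formula is accurate within a factor $1+\sqrt2$, and it is exact if the effects in each network share a sign. Our main result is that no exact computable criterion exists for undirected networks in general. When the number of groups is part of the input and network effects take both signs, it is undecidable whether the model is uniformly stable or explodes on some pair of networks. This holds even among models that satisfy the original stability condition. The proof is a reduction from the theorem MIP\* = RE. The problem is decidable for one network, and for two networks with additive self-momentum.

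**KEY WORDS:** Latent group; Matrix-valued time series; Network data; Stability; Undecidability.

## 1 Introduction

Network autoregression describes a large collection of time series with a small number of interpretable coefficients (Zhu et al., 2017). Its asymptotic theory lets the networks grow, so the process has to be stable along a whole sequence of networks. For this reason, stability is usually imposed through a condition that does not mention individual nodes.

Ren et al. (2022) proposed a model for time series indexed by two networks, such as a social network of users and a spatial network of districts. Row $i$ has a group label $g_i\in[G]$, column $j$ has a label $h_j\in[H]$, and

$$
Y_{ijt}=\underbrace{\lambda_{g_i}\sum_{k}\frac{a_{1ik}}{d_{1i}}Y_{kj(t-1)}}_{\text{row network effect}}
+\underbrace{\gamma_{h_j}\sum_{k}\frac{a_{2kj}}{d_{2j}}Y_{ik(t-1)}}_{\text{column network effect}}
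+\underbrace{\alpha_{g_ih_j}Y_{ij(t-1)}}_{\text{self-momentum}}+U_{ijt}. \tag{1.1}
$$

Here $(a_{1ik})$ and $(a_{2kj})$ are adjacency matrices, $d_{1i}=\sum_ka_{1ik}$, $d_{2j}=\sum_ka_{2kj}$, and $U_{ijt}$ collects the covariate effects and the noise. Every theorem of that paper uses its Assumption 5, which is meant to guarantee stability and requires

$$
\max_{g,h}|\lambda_g+\gamma_h+\alpha_{gh}|<1. \tag{1.2}
$$

Our objective is to find the best possible replacement for (1.2). Two small examples show the difficulties.

The first difficulty is that effects of opposite signs need not cancel. Take $G=H=1$, $\lambda=0.6$, $\gamma=-0.6$ and $\alpha=0$. The left side of (1.2) is zero. Yet if the column network is bipartite, as a rectangular grid of districts is, the transition operator has the eigenvalue $1.2$. The obvious repair is $\max_{g,h}(|\lambda_g|+|\gamma_h|+|\alpha_{gh}|)<1$, but this ignores how the groups are connected and can be arbitrarily conservative.

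The second difficulty is that reciprocal ties do produce some cancellation. Take two row groups, with all ties running between them, and let $H=1$, $\gamma=0$, $\lambda=(0.9,-0.9)$ and $\alpha=(-0.6,0.6)$. The results below show that the worst spectral radius is $\sqrt{1.17}\approx1.08$ over directed networks and $\sqrt{0.45}\approx0.67$ over undirected ones. Friendship and spatial adjacency are symmetric relations, so one would like a sharp criterion for the undirected case.

Our contributions are as follows. First, given the coefficients and the proportions of ties between groups, we obtain a necessary and sufficient condition for stability on all directed networks. Second, we show that the same formula gives the worst spectral radius over undirected networks within a factor $1+\sqrt2$. Third, we show that the undirected value can be computed exactly when the effects in each network share a sign, or when $\alpha_{gh}$ is additive in $g$ and $h$. Lastly, and most importantly, we prove that no algorithm decides worst-case stability on undirected networks when the number of groups is unrestricted. From any Turing machine we construct a GMNAR model that satisfies (1.2) and explodes on some admissible pair of networks if and only if the machine halts. The obstruction comes from the interaction $\alpha_{gh}$ between the two group structures, which is the distinctive feature of the model.

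The article proceeds as follows. Section 2 formulates the problem and reviews related work. Section 3 gives the construction, Section 4 states the theorems, and Section 5 concludes. All proofs are in the Appendix.

## 2 Matrix Network Autoregression with Given Mixing Matrices

### 2.1 General Model and Notations

A *network* is a finite directed graph without loops or multiple ties, in which every node has positive degree and every group is nonempty. It is *undirected* if its adjacency matrix is symmetric. Let $\mathbf W_1=(a_{1ik}/d_{1i})$, $\mathbf W_2=(a_{2kj}/d_{2j})$, $\mathbf L=\operatorname{diag}(\lambda_{g_i})$, $\boldsymbol\Gamma=\operatorname{diag}(\gamma_{h_j})$ and $\mathbf A=(\alpha_{g_ih_j})$. Model (1.1) is $\mathbf Y_t=\mathcal B\mathbf Y_{t-1}+\mathbf U_t$, where

$$
\mathcal B\mathbf Y=\mathbf L\mathbf W_1\mathbf Y+\mathbf Y\mathbf W_2\boldsymbol\Gamma+\mathbf A\circ\mathbf Y \tag{2.1}
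$$

and $\circ$ is the entrywise product.

**Definition 1.** (Mixing matrices) A pair of networks has mixing matrices $P=(p_{gg'})$ and $Q=(q_{hh'})$ if, for all $i,j,g',h'$,

$$
\sum_{k:\,g_k=g'}\frac{a_{1ik}}{d_{1i}}=p_{g_ig'},\qquad \sum_{k:\,h_k=h'}\frac{a_{2kj}}{d_{2j}}=q_{h_jh'}. \tag{2.2}
$$

A *specification* is a tuple $\mathsf S=(\lambda,\gamma,\alpha,P,Q)$ with rational entries, in which $P$ and $Q$ are stochastic matrices. It is *reversible* if $\pi_gp_{gg'}=\pi_{g'}p_{g'g}$ for some positive vector $\pi$, and likewise for $Q$.

Counting ties shows that undirected networks have reversible mixing matrices, and Lemma 2 in the Appendix gives the converse. Write $\rho(\cdot)$ for the spectral radius. Let $\rho_{\rm dir}(\mathsf S)$ be the supremum of $\rho(\mathcal B)$ over all pairs of networks that satisfy (2.2). For reversible $\mathsf S$, let $\rho_{\rm und}(\mathsf S)$ be the supremum over undirected pairs.

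We write $[n]=\{1,\dots,n\}$ and $\mathrm i=\sqrt{-1}$. The Frobenius norm is $\|\cdot\|_F$, and the largest absolute entry is $\|\cdot\|_{\max}$. The symbol $\|\cdot\|$ denotes the norm of a Hilbert space or the induced operator norm. A *contraction* is a possibly rectangular matrix of operator norm at most one. The degree-weighted mean square of $\mathbf Y$ is

$$
\|\mathbf Y\|_d^2=\sum_{i,j}d_{1i}d_{2j}|Y_{ij}|^2\Big/\sum_{i,j}d_{1i}d_{2j}.
$$

### 2.2 Comparisons with Existing Literature

For one network, the usual stability conditions bound sums of absolute coefficients (Zhu et al., 2017; Zhu, Xu and Fan, 2022). Yin et al. (2023) work with the spectral radius for a given network. Ren et al. (2026) extend (1.1) to tensors, and our impossibility result applies to that model, which contains (1.1). We know of no earlier exact criterion, or impossibility result, for two networks described at the group level.

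A second line of research concerns the complexity of stability. Stability of a linear system with finitely many uncertain parameters is NP-hard in general (Nemirovskii, 1993; Vlassis and Jungers, 2014), but it is decidable by Tarski (1951). Undecidability is known for switched linear systems (Blondel and Tsitsiklis, 2000). The closest result we know for a statistical model is that of Baeumer and Kresin (2026), on stationarity of signed ReLU Hawkes processes. Those results use switching or nonlinearity. Model (1.1) is linear and time invariant, and for any one pair of networks its stability is an eigenvalue computation. The difficulty here lies in the quantifier over networks.

Lastly, our source of undecidability is the theorem MIP\* = RE of Ji et al. (2020). The related question of computing operator norms on products of free groups was raised by Fritz et al. (2014). Bowen et al. (2024) and Bowen, Chapman and Vidick (2025) obtain undecidable problems about finite labelled graphs by testing which paths close up. Definition 1 places no constraint on cycles. Moreover, in (2.1) each block of ties can be chosen separately, and the two networks interact only through a diagonal term. The main task of this paper is to encode a game under these restrictions.

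We borrow several ideas. Theorem 1 combines the phase-alignment idea behind minimal Gerschgorin sets (Varga, 1965) with the Hölder argument for Perron roots (Kingman, 1961). Signs are realized by lifts, as in Bilu and Linial (2006). Orthogonal maps are approximated by permutations following Lax (1971); see also Lubotzky and Shalom (2004). The use of separated scales is in the spirit of the perturbation gadgets of Kempe et al. (2006), although our operator is not self-adjoint.

## 3 Model Construction

We first put the theorem of Ji et al. (2020) in a convenient form. Given numbers $\kappa_{uv}$ for $0\le u,v\le n$, a matrix $\Psi\ne0$, and contractions $C_u,D_v$ of compatible sizes with $C_0=I$ and $D_0=I$, define

$$
\Phi(C,D,\Psi)=\frac{\sum_{u,v}\kappa_{uv}^2\|C_u\Psi D_v^\top\|_F^2}{\sum_{u,v}\|C_u\Psi D_v^\top\|_F^2}. \tag{3.1}
$$

**Lemma 1.** *From a Turing machine one can compute an integer $n\ge1$, rationals $\kappa_{uv}\in[1,2]$, and $\xi\in(0,1)$ with $1/\xi$ an integer, such that the following hold.*

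*(i) If the machine does not halt, then $\Phi\ge2+\xi$ for all complex $\Psi\neq0$ and all complex contractions, of any sizes.*

*(ii) If it halts, then $\Phi\le2-\xi$ for some $m$, some $\Psi\in\mathbb R^{m\times m}$, and some $C_u=(I+\sigma_u)/2$ and $D_v=(I+\sigma'_v)/2$, where $\sigma_u,\sigma'_v$ are $m\times m$ permutation matrices.*

Algorithm 1 turns these numbers into a GMNAR model. It uses a sufficiently large absolute integer $c_*$, which is the same for all machines.

> **Algorithm 1. Construction of the specification**
>
> **Input:** A Turing machine.
>
> **Step 1.** Obtain $n,\kappa,\xi$ from Lemma 1. Set $\epsilon=\{\xi/(n+1)\}^{c_*}$, $\delta=\epsilon^3$, $\chi=1-2\epsilon^4$ and $\eta=\epsilon^7$.
>
> **Step 2.** In both networks use the $4(n+1)$ groups $g=(u,e,s)$, where $0\le u\le n$ and $e,s\in\{\pm1\}$. Call $u$ the *cell* of $g$. For $g'=(u',e',s')$, define
> $$
> w_{gg'}=\begin{cases}1/2-\delta,& g'=(u,e,-s),\\ \delta,& g'=(u,-e,-s),\\ \delta/2,& s'=s\text{ and exactly one of }u,u'\text{ is }0,\\ 0,&\text{otherwise.}\end{cases} \tag{3.2}
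> $$
> Put $w_g=\sum_{g'}w_{gg'}$ and $p_{gg'}=q_{gg'}=w_{gg'}/w_g$.
>
> **Step 3.** For a row group $g=(u,e,s)$ and a column group $h=(v,e',s')$, set
> $$
> \lambda_g=\frac{sw_g}{\chi},\qquad\gamma_h=\frac{s'w_h}{\chi},\qquad
> \alpha_{gh}=\frac{\delta e\,1\{u\ge1\}+\delta e'\,1\{v\ge1\}-\epsilon^2s\,\kappa_{uv}}{\chi}. \tag{3.3}
> $$
>
> **Output:** $\mathsf S=(\lambda,\gamma,\alpha,P,Q)$ and $\eta$.

The construction works on three scales. The ties of weight $1/2-\delta$ join groups with opposite effects, so any eigenvalue near the unit circle is near $\pm\mathrm i$. The terms of order $\epsilon^3$ force the corresponding eigenvector to be close to $C_u\Psi D_v^\top$ on the pair of cells $(u,v)$, where the row network determines $C_u$ and the column network determines $D_v$. The interaction then moves the modulus of the eigenvalue to about $1+\epsilon^4(2-\Phi)$ at most. Appendices E and F make this precise.

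## 4 Theoretical Properties

### 4.1 Directed Networks

Define the $GH\times GH$ matrices $\mathbf M$ and $\mathbf D_\alpha$, acting on arrays $f=(f_{gh})$, by

$$
(\mathbf Mf)_{gh}=|\lambda_g|\sum_{g'}p_{gg'}f_{g'h}+|\gamma_h|\sum_{h'}q_{hh'}f_{gh'},\qquad(\mathbf D_\alpha f)_{gh}=\alpha_{gh}f_{gh}.
$$

The matrices $\mathbf M\pm\mathbf D_\alpha$ have nonnegative off-diagonal entries. Hence each has a real eigenvalue $\lambda_{\max}$ that dominates the real parts of all its eigenvalues. Let

$$
\bar\rho(\mathsf S)=\max\{\lambda_{\max}(\mathbf M+\mathbf D_\alpha),\ \lambda_{\max}(\mathbf M-\mathbf D_\alpha)\}.
$$

**Theorem 1.** *For every specification, $\rho_{\rm dir}=\bar\rho$, and the supremum is attained. For every $r>\bar\rho$ there is a constant $C$, depending only on $\mathsf S$ and $r$, such that $\|\mathcal B^t\mathbf Y\|_{\max}\le Cr^t\|\mathbf Y\|_{\max}$ for all $t$, all $\mathbf Y$ and all networks satisfying (2.2).*

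Thus $\bar\rho<1$ is the sharp replacement for (1.2) when directed ties are allowed. It permits individual coefficients above one. For example, if all row ties run between two groups, $\lambda=(2,1/8)$ and $\gamma=\alpha=0$, then $\bar\rho=1/2$. So (1.2) is neither sufficient nor necessary for stability.

**Remark 1.** The proof of the upper bound uses only the inequality "$\le$" in (2.2). It therefore applies to irregular networks, with $P$ and $Q$ replaced by entrywise upper bounds on the proportions.

### 4.2 Undirected Networks

We next bound how much can be gained from reciprocity.

**Theorem 2.** *For every reversible specification,*

$$
\bar\rho/(1+\sqrt2)\le\rho_{\rm und}\le\bar\rho .
$$

*If $p_{gg'}\lambda_g\lambda_{g'}\ge0$ and $q_{hh'}\gamma_h\gamma_{h'}\ge0$ for all $g,g',h,h'$, then $\rho_{\rm und}=\bar\rho$.*

The factor does not depend on the number of groups. For complex matrices $c=(c_{gg'})$ and $c'=(c'_{hh'})$, define the $GH\times GH$ matrix $\mathcal B[c,c']$ by

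$$
(\mathcal B[c,c']f)_{gh}=\lambda_g\sum_{g'}p_{gg'}c_{gg'}f_{g'h}+\gamma_h\sum_{h'}q_{hh'}c'_{hh'}f_{gh'}+\alpha_{gh}f_{gh}.
$$

**Proposition 1.** *Suppose $\mathsf S$ is reversible and $\alpha_{gh}=a_g+b_h$. Then $\rho_{\rm und}$ is the maximum of $\rho(\mathcal B[c,c'])$ over Hermitian $c,c'$ with entries of modulus at most one. In particular, it is an algebraic number that can be computed exactly from $\mathsf S$.*

Proposition 1 covers a single network, by taking $H=1$ and $\gamma=0$. Consider the second example of Section 1 with $\lambda=(a,-a)$, $\alpha=(-b,b)$ and $a\ge b>0$. The eigenvalues of $\mathcal B[c,c']$ are $\pm(b^2-a^2|c_{12}|^2)^{1/2}$. Hence $\rho_{\rm und}=\max\{b,(a^2-b^2)^{1/2}\}$, while $\bar\rho=(a^2+b^2)^{1/2}$. Letting $a/b\to\sqrt2$ shows that the constant in Theorem 2 cannot be lowered below $\sqrt3$.

### 4.3 Undecidability

We now state the main result.

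**Theorem 3.** *The specification produced by Algorithm 1 is reversible, has all coefficients in $(-1,1)$, and satisfies (1.2). Moreover, the following conclusions hold.*

*(i) If the machine does not halt, then for every pair of undirected networks satisfying (2.2),*

$$
\|\mathcal B^t\mathbf Y\|_d\le\eta^{-1}(1-\eta)^t\|\mathbf Y\|_d\quad\text{for all }t\text{ and }\mathbf Y.
$$

*In particular, $\rho_{\rm und}\le1-\eta$. The bound remains true if each equation in (2.2) holds only up to an error of $\eta$.*

*(ii) If the machine halts, then $\rho(\mathcal B)\ge1+\eta$ for some arbitrarily large pairs of connected undirected networks satisfying (2.2). In each of these networks the groups have equal sizes, and every node of group $g$ has exactly $8\epsilon^{-3}w_{gg'}$ neighbors in group $g'$.*

The two cases are separated by a known margin, so the difficulty is not that of deciding whether a root lies exactly on the unit circle. By (i), it does not depend on the proportions being exact. By (ii), it remains if the exact neighbor counts are supplied in addition to the proportions.

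**Corollary 1.** *Consider reversible specifications that satisfy (1.2), with the number of groups unrestricted.*

*(i) No algorithm decides whether $\rho_{\rm und}<1$. No algorithm computes $\rho_{\rm und}$ to an accuracy given as part of the input.*

*(ii) Any algorithmically verifiable condition that implies $\rho(\mathcal B)<1$ on all undirected pairs satisfying (2.2) excludes infinitely many specifications with $\rho_{\rm und}<1$.*

*(iii) When an undirected pair with $\rho(\mathcal B)>1$ exists, the size of the smallest one is not bounded by any computable function of the specification.*

Three features of the construction are indispensable. The problem becomes decidable if directed ties are allowed (Theorem 1), if the effects in each network share a sign (Theorem 2), or if $\alpha_{gh}$ has no interaction (Proposition 1).

Finally, we translate the results into moments of the observed process.

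**Corollary 2.** *Let $\mathbf Y_0=\mathbf 0$ and $\sup_{i,j,t}\mathbb EU_{ijt}^2\le\sigma_U^2$. Suppose the noise terms are i.i.d. with mean zero and variance $\sigma^2>0$, and are independent of the covariates.*

*(i) If $\bar\rho<1$, then $\sup_{i,j,t}\mathbb EY_{ijt}^2\le C\sigma_U^2$ on all networks satisfying (2.2), with $C$ depending only on $\mathsf S$.*

*(ii) In case (i) of Theorem 3, $\sup_t\mathbb E\|\mathbf Y_t\|_d^2\le\eta^{-4}\sigma_U^2$. On the networks of case (ii), $\mathbb E\|\mathbf Y_t\|_F^2\ge\sigma^2(1+\eta)^{2(t-1)}$ for $t\geq1$.*

The least squares Gram matrix of Ren et al. (2022) has the block sums of $\sum_tY_{ij(t-1)}^2$ on its diagonal, and their central limit theorem normalizes it linearly in the series length. By Corollary 2, one cannot decide from the specification whether its expectation grows at most linearly on every admissible undirected pair.

## 5 Concluding Remarks

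We have determined how far the group-level stability condition of the GMNAR model can be improved. It can be made exact for directed networks and accurate within a constant factor for undirected networks. For undirected networks it cannot be made both exact and computable. These are worst-case statements about the process. They do not prevent one from checking an observed pair of networks, and they do not assert that least squares is inconsistent when stability fails.

Two questions remain open. In our construction the number of groups and the margin $\eta$ depend on the machine, and we do not know whether undecidability persists when either is fixed. We also do not know the best constant in Theorem 2, which lies between $\sqrt3$ and $1+\sqrt2$.

## Appendix

### A. Realization by Networks

A stochastic matrix $\widetilde W$ on a finite set $\Omega$ with group labels *has mixing matrix $P$* if it sends total mass $p_{gg'}$ from each point of group $g$ to group $g'$. The following lemma is stated for rows. For columns, replace $\mathbf W_1$ by $\mathbf W_2^\top$.

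**Lemma 2.** *Let $\widetilde W$ be rational with mixing matrix $P$. There are a network with mixing matrix $P$ and a label-preserving map $\phi$ from its nodes onto $\Omega$ such that $\mathbf W_1(f\circ\phi)=(\widetilde Wf)\circ\phi$ for all $f$. If $\widetilde W$ is reversible, the network can be taken undirected.*

*Proof.* Choose positive integers $\pi_x$ such that all $m_{xx'}=\pi_x\widetilde W_{xx'}$ are integers. In the reversible case, choose them so that also $m_{xx'}=m_{x'x}$. Take an odd $\nu>2\max m_{xx'}$ and the node set $\Omega\times\mathbb Z_\nu$. Tie $(x,k)$ to $(x',k\pm l)$ for $1\le l\le m_{xx'}$. There are no loops, and $(x,k)$ has $2m_{xx'}$ neighbors over $x'$ out of $2\pi_x$ in total. The ties are symmetric when $(m_{xx'})$ is. Let $\phi(x,k)=x$. ∎

Consequently, every eigenvalue of the operator (2.1) formed from two such stochastic matrices is an eigenvalue of $\mathcal B$ for a pair of networks.

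**Lemma 3.** *(i) If $c,c'$ have entries in $\{0,\pm1\}$, then $\rho(\mathcal B)\ge\rho(\mathcal B[c,c'])$ for some pair of networks satisfying (2.2). (ii) If $\mathsf S$ is reversible and $c,c'$ are Hermitian with entries of modulus at most one, then $\rho_{\rm und}\ge\rho(\mathcal B[c,c'])$.*

*Proof.* On $\Omega=[G]\times\mathbb Z_m$, move from $(g,k)$ to $(g',k+l)$ with probability $p_{gg'}\mu_{gg'}(l)$, where each $\mu_{gg'}$ is a rational distribution on $\mathbb Z_m$. On functions $f_g\exp(2\pi\mathrm ik/m)$, this matrix acts as $(p_{gg'}c_{gg'})$ with

$$
c_{gg'}=\sum_l\mu_{gg'}(l)\exp(2\pi\mathrm il/m).
$$

Do the same for columns. Taking $m=2$ and applying Lemma 2 gives (i).

If $P$ is reversible and $\mu_{g'g}(l)=\mu_{gg'}(-l)$, the matrix on $\Omega$ is reversible. As $m$ varies, the resulting $c$ are dense among the Hermitian matrices in (ii). Lemma 2 and the continuity of $\rho(\mathcal B[c,c'])$ give (ii). ∎

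### B. Proof of Theorem 1

For $\tau\in\{\pm1\}$, take $c_{gg'}=\tau\operatorname{sgn}\lambda_g$ and $c'_{hh'}=\tau\operatorname{sgn}\gamma_h$. Then $\mathcal B[c,c']=\tau(\mathbf M+\tau\mathbf D_\alpha)$. By Lemma 3(i), some pair of networks has $\rho(\mathcal B)\ge\bar\rho$.

Now let $r>\bar\rho$. Since $\lambda_{\max}$ is at least every diagonal entry, $r>\max|\alpha_{gh}|$. The matrices $rI-\mathbf M\mp\mathbf D_\alpha$ have nonnegative inverses, so the vectors $f_\pm=(rI-\mathbf M\mp\mathbf D_\alpha)^{-1}\mathbf 1$ are positive. For some $\theta\in(0,1)$ they satisfy, entrywise,

$$
\mathbf Mf_\pm\le\theta(r\mp\alpha)f_\pm .
$$

Let $z=r\exp(\mathrm i\varphi)$, $\beta=(1+\cos\varphi)/2$ and $f=f_+^\beta f_-^{1-\beta}$. By the inequality of arithmetic and geometric means,

$$
|z-\alpha|^2=\beta(r-\alpha)^2+(1-\beta)(r+\alpha)^2\ge(r-\alpha)^{2\beta}(r+\alpha)^{2(1-\beta)}.
$$

Hölder's inequality then gives $\mathbf Mf\le(\mathbf Mf_+)^\beta(\mathbf Mf_-)^{1-\beta}\le\theta|z-\alpha|f$.

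Suppose $(z-\mathcal B)\mathbf Y=\mathbf U$. Let $y$ be the maximum of $|Y_{ij}|/f_{g_ih_j}$, attained at an entry with labels $(g,h)$. At that entry, (2.2) yields

$$
|z-\alpha_{gh}|\,yf_{gh}\le y(\mathbf Mf)_{gh}+\|\mathbf U\|_{\max}\le\theta|z-\alpha_{gh}|\,yf_{gh}+\|\mathbf U\|_{\max}.
$$

The entries of $f$ and $|z-\alpha|$ are bounded above and away from zero, uniformly in $\varphi$. Hence $\|\mathbf Y\|_{\max}\le C'\|\mathbf U\|_{\max}$, with $C'$ depending only on $\mathsf S$ and $r$. As $r>\bar\rho$ was arbitrary, $\rho(\mathcal B)\le\bar\rho$. The bound on powers follows from

$$
\mathcal B^t=\frac1{2\pi\mathrm i}\oint_{|z|=r}z^t(z-\mathcal B)^{-1}\,dz. \qquad ∎ \tag{B.1}
$$

### C. Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** The upper bound follows from Theorem 1. Fix $\tau\in\{\pm1\}$ with $\lambda_{\max}(\mathbf M+\tau\mathbf D_\alpha)=\bar\rho$. Under the sign condition, the symmetric choices $c_{gg'}=\tau\operatorname{sgn}(\lambda_g+\lambda_{g'})$ and $c'_{hh'}=\tau\operatorname{sgn}(\gamma_h+\gamma_{h'})$ give $\mathcal B[c,c']=\tau\mathbf M+\mathbf D_\alpha$. Lemma 3(ii) then gives equality.

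In general, let $s_g=1$ if $\lambda_g\ge0$ and $s_g=-1$ otherwise. Put $c_{gg'}(x)=\tau s_g$ if $s_g=s_{g'}$, and $c_{gg'}(x)=x$ otherwise. Define $c'(x)$ in the same way from $\gamma$, and let $B(x)=\mathcal B[c(x),c'(x)]$. This matrix is affine in $x$. By Lemma 3(ii), $\rho(B(x))\le\rho_{\rm und}$ for $x\in[-1,1]$.

Let $o_g=1$ if $s_g=1$, and $o_g=-\mathrm i\tau$ otherwise. Checking the four sign combinations gives

$$
o_g^{-1}\lambda_g\,c_{gg'}(\mathrm i)\,o_{g'}=\tau|\lambda_g|.
$$

With the analogous scaling for columns, $B(\mathrm i)$ is diagonally similar to $\tau\mathbf M+\mathbf D_\alpha$. Thus $\rho(B(\mathrm i))\ge\bar\rho$.

A polynomial $\varphi$ of degree at most $k$ satisfies Bernstein's inequality $|\varphi(\mathrm i)|\le(1+\sqrt2)^k\max_{[-1,1]}|\varphi|$. This is the maximum principle for $\zeta^k\varphi((\zeta+\zeta^{-1})/2)$ on the unit disc, evaluated at $\zeta=-\mathrm i(\sqrt2-1)$. Applying it to $\varphi(x)=\operatorname{tr}B(x)^k$ gives

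$$
|\operatorname{tr}B(\mathrm i)^k|\le GH\,(1+\sqrt2)^k\rho_{\rm und}^k .
$$

Since $\limsup_k|\operatorname{tr}B^k|^{1/k}=\rho(B)$ for every square matrix $B$, the lower bound follows. ∎

**Proof of Proposition 1.** Lemma 3(ii) gives one inequality. For the other, fix an undirected pair. Then $\mathcal B$ is a Kronecker sum, so each of its eigenvalues is $z_1+z_2$, where $z_1$ is an eigenvalue of $\mathbf L\mathbf W_1+\operatorname{diag}(a_{g_i})$ and $z_2$ is an eigenvalue of the column analogue.

Let $f$ be an eigenvector for $z_1$. Put $\pi_g=\sum_{g_i=g}d_{1i}$ and $x_g=(\pi_g^{-1}\sum_{g_i=g}d_{1i}|f_i|^2)^{1/2}$. Counting ties gives $\pi_gp_{gg'}=\pi_{g'}p_{g'g}$. By the Cauchy–Schwarz inequality and (2.2), we can write

$$
\sum_{g_i=g,\ g_k=g'}a_{1ik}\bar f_if_k=\pi_gp_{gg'}x_gx_{g'}\,c_{gg'},\qquad|c_{gg'}|\le1,
$$

where we set $c_{gg'}=0$ if $p_{gg'}x_gx_{g'}=0$. The matrix $c$ is Hermitian.

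Multiply the $i$th eigenvector equation by $d_{1i}\bar f_i$ and sum over group $g$. If $x_g>0$, this gives

$$
(z_1-a_g)x_g=\lambda_g\sum_{g'}p_{gg'}c_{gg'}x_{g'},
$$

and if $x_g=0$ both sides vanish. The same argument for $z_2$ produces $c'$, and $z_1+z_2$ is an eigenvalue of $\mathcal B[c,c']$. This proves the formula.

The moduli of the eigenvalues of these matrices form a compact semialgebraic set defined over $\mathbb Q$. Its maximum can be computed by quantifier elimination (Tarski, 1951). ∎

### D. Proof of Lemma 1

A *game* consists of a finite set of questions, an answer set $[k]$, a rational distribution $\mu$ on pairs of questions $(x,y)$, and sets $\mathcal V_{xy}\subset[k]^2$ of winning answers. A *strategy* consists of a unit vector $\psi$ in a tensor product of two finite-dimensional Hilbert spaces, together with orthogonal projections $\mathsf A_{xa}$ on the first factor and $\mathsf B_{yb}$ on the second, such that $\sum_a\mathsf A_{xa}=\sum_b\mathsf B_{yb}=I$. We regard all of these as operators on the tensor product and write $\langle O\rangle=\langle\psi,O\psi\rangle$. The *value* of the strategy is $\langle\mathsf W\rangle$, where

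$$
\mathsf W=\sum_{x,y}\mu(x,y)\mathsf W_{xy},\qquad\mathsf W_{xy}=\sum_{(a,b)\in\mathcal V_{xy}}\mathsf A_{xa}\mathsf B_{yb}.
$$

**Theorem** (Ji et al., 2020, Sections 1.2 and 12.2). *From a Turing machine one can compute a game with the following properties. If the machine does not halt, every strategy has value at most $1/2$. If it halts, there is a strategy of value $1$ that is synchronous, meaning $\sum_a\langle\mathsf A_{xa}\mathsf B_{xa}\rangle=1$ for every question $x$.*

The bound $1/2$ also holds for positive semidefinite operators with $\sum_a\mathsf A_{xa}\preceq I$ and $\sum_b\mathsf B_{yb}\preceq I$. Indeed, adding the remainder to one answer cannot lower the value, and Naimark dilation then gives a strategy. The rest of the proof is a penalty argument followed by a discretization.

**Step 1: removing the constraints.** Let $\mathsf A_{xa}$ and $\mathsf B_{yb}$ now be arbitrary operators between $0$ and $I$ on their factors. Define $\mathsf S_x=\sum_a\mathsf A_{xa}-I$, $\mathsf T_x=\sum_a\mathsf B_{xa}-I$ and

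$$
\Delta=\sum_x\Big\{2\mathsf S_x\mathsf T_x+k\sum_a(\mathsf A_{xa}+\mathsf B_{xa}-2\mathsf A_{xa}\mathsf B_{xa})\Big\}.
$$

Each term of the inner sum dominates $(\mathsf A_{xa}-\mathsf B_{xa})^2$, and $k\sum_a(\mathsf A_{xa}-\mathsf B_{xa})^2\succeq(\mathsf S_x-\mathsf T_x)^2$. Therefore $\Delta\succeq\sum_x(\mathsf S_x^2+\mathsf T_x^2)$.

Suppose the machine does not halt. Let $\mathsf R_x=\{I+(\mathsf S_x)_+\}^{-1/2}$ and $\mathsf R'_y=\{I+(\mathsf T_y)_+\}^{-1/2}$, where the subscript $+$ denotes the positive part. Then $\sum_a\mathsf R_x\mathsf A_{xa}\mathsf R_x\preceq I$, and likewise for $\mathsf B$. With $\psi_{xy}=\mathsf R_x\mathsf R'_y\psi$, it follows that

$$
\sum_{x,y}\mu(x,y)\langle\psi_{xy},\mathsf W_{xy}\psi_{xy}\rangle\le\tfrac12 .
$$

Since $1-(1+s)^{-1/2}\le s/2$ for $s\ge0$, we have $\|\psi-\psi_{xy}\|\le(\|\mathsf S_x\psi\|+\|\mathsf T_y\psi\|)/2\le\langle\Delta\rangle^{1/2}$. Also $\|\psi_{xy}\|\le1$ and $\|\mathsf W_{xy}\|\le k^2$. Hence

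$$
\langle\mathsf W\rangle\le\tfrac12+2k^2\langle\Delta\rangle^{1/2}\le\tfrac58+8k^4\langle\Delta\rangle .
$$

Thus $\mathsf O=8(\mathsf W-8k^4\Delta)-6I$ always satisfies $\langle\mathsf O\rangle\le-1$. If the machine halts, the synchronous strategy has $\langle\Delta\rangle=0$ and $\langle\mathsf O\rangle=2$.

Number the pairs $(x,a)$ by $u=1,\dots,n$, and set $\mathsf A_0=\mathsf B_0=I$. Expanding gives $\mathsf O=\sum_{u,v}\beta_{uv}\mathsf A_u\mathsf B_v$ with computable rationals $\beta_{uv}$. Identify $\psi$ with a matrix $\Psi$, and take $\mathsf A_u=C_u^*C_u$ and $\mathsf B_v=D_v^*D_v$. Then

$$
\langle\mathsf O\rangle=\sum_{u,v}\beta_{uv}\|C_u\Psi D_v^\top\|_F^2. \tag{D.1}
$$

**Step 2: passing to permutations.** Suppose the machine halts. Replace each projection $\mathsf A$ by the real matrix $\left(\begin{smallmatrix}\operatorname{Re}\mathsf A&-\operatorname{Im}\mathsf A\\\operatorname{Im}\mathsf A&\operatorname{Re}\mathsf A\end{smallmatrix}\right)$, and likewise each $\mathsf B$. These matrices are simultaneously unitarily equivalent to $\mathsf A\oplus\bar{\mathsf A}$. So $\mathsf O$ becomes real symmetric and still has an eigenvalue of at least $2$. After padding with zeros, we have real projections on $\mathbb R^d$, with $d\ge2$, and a real unit $\Psi$ with $\langle\mathsf O\rangle\ge2$.

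Partition the unit sphere of $\mathbb R^d$ into $m$ sets $\Omega_l$ of equal measure, whose largest diameter tends to zero as $m\to\infty$. Pick $x_l\in\Omega_l$, and let $\Xi$ be the $m\times d$ matrix with rows $(d/m)^{1/2}x_l^\top$. Then $\Xi^\top\Xi\to I$.

The matrix $O_u=2\mathsf A_u-I$ is symmetric and orthogonal. With the measure normalized to one, the matrix with entries $m\cdot\operatorname{measure}(O_u\Omega_l\cap\Omega_{l'})$ is doubly stochastic. By Birkhoff's theorem, there is a permutation $\sigma_u$ such that $O_u\Omega_l$ meets $\Omega_{\sigma_u(l)}$ for every $l$. Let it act by $(\sigma_uf)(l)=f(\sigma_u(l))$. Then $\|\sigma_u\Xi-\Xi O_u\|\to0$, so $C_u=(I+\sigma_u)/2$ satisfies $\|C_u\Xi-\Xi\mathsf A_u\|\to0$.

Define $D_v$ in the same way, and replace $\Psi$ by $\Xi\Psi\Xi^\top$, normalized. The right side of (D.1) converges to a limit of at least $2$, so it is at least $1$ for large $m$.

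**Step 3: normalization.** Take a positive integer $b\ge\max|\beta_{uv}|$ and put $\xi=1/\{2b(n+1)^2\}$. Choose rationals $\kappa_{uv}\in[1,2]$ with $|\kappa_{uv}^2-(2-\beta_{uv}/b)|\le\xi$. For unit $\Psi$, the denominator of (3.1) lies in $[1,(n+1)^2]$. Hence $\Phi\ge2+\xi$ when (D.1) is at most $-1$, and $\Phi\le2-\xi$ when it is at least $1$. ∎

### E. Proof of Theorem 3(i)

In Appendices E and F, $O(x)$ denotes a scalar, vector or operator of norm at most $(n+1)^{c_0}x$, valid for $\epsilon\le(n+1)^{-c_0}$, where $c_0$ is an absolute constant. Such a constant exists because each argument has a fixed number of steps, and each step loses at most a polynomial factor in $n+1$. No constant depends on the networks. The integer $c_*$ of Algorithm 1 is chosen so large that these bounds apply and every term $O(\epsilon^{1/2})$ below is less than $\xi/4$.

The weights (3.2) are symmetric, so the specification is reversible. Also $w_g=1/2+O(\epsilon^3)$, $w_g\in[1/2,1]$ and $\alpha_{gh}=O(\epsilon^2)$, so all coefficients lie in $(-1,1)$. Further,

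$$
\chi(\lambda_g+\gamma_h+\alpha_{gh})=(s+s')/2-\epsilon^2s\kappa_{uv}+O(\epsilon^3)
$$

has modulus at most $1-\epsilon^2/2<\chi$. This proves (1.2).

**Step 0: a normal form.** Fix an undirected pair satisfying (2.2). Conjugation by $\operatorname{diag}\{(d_{1i}/w_{g_i})^{1/2}\}$ turns $\chi\mathbf L\mathbf W_1$ into $JS$. Here $J$ multiplies group $(u,e,s)$ by $s$, and $S$ is the real symmetric matrix

$$
S_{ik}=(w_{g_i}/d_{1i})^{1/2}a_{1ik}(w_{g_k}/d_{1k})^{1/2}.
$$

By the Cauchy–Schwarz inequality and (2.2), its blocks satisfy

$$
\|S_{gg'}\|\le(w_gp_{gg'}\cdot w_{g'}p_{g'g})^{1/2}=w_{gg'}. \tag{E.1}
$$

Steps 1–4 use only that $S$ is real, symmetric and satisfies (E.1), and the same facts for columns.

Split $S=(1/2-\delta)S_1+\delta S_2+\delta S_3$ according to the first three lines of (3.2). Each of the first two lines matches the groups in pairs with opposite $s$. Hence $R_1=-\mathrm iJS_1$ and $R_2=-\mathrm iJS_2$ are Hermitian contractions that preserve cells and anticommute with $J$. Let $Z$ multiply group $(u,e,s)$ by $e$. It commutes with $J$ and $R_1$, and anticommutes with $R_2$. Define

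$$
E^r=(\tfrac12-\delta)(I-R_1)+\delta(I-R_2),\qquad X^r=JS_3+Z\,1\{u\ge1\}.
$$

Then $0\preceq E^r\preceq I$, and

$$
JE^rJ=I-E^r,\qquad J=JE^r+E^rJ,\qquad ZE^rZ=E^r+2\delta R_2. \tag{E.2}
$$

The matrix $X^r$ is symmetric, because $S_3$ commutes with $J$. Let $\Lambda_u$ be its block from cell $0$ to cell $u\ge1$. For each $s$, this block is a $2\times2$ array of blocks of norm at most $1/2$. So $\Lambda_u$ is a contraction and $\|X^r\|\le1+\sqrt n$.

Define the column operators in the same way, and distinguish rows from columns by superscripts $r$ and $c$. All operators act on complex matrices with the Frobenius inner product, and row operators commute with column operators. Let $K$ multiply the block of cells $(u,v)$ by $\kappa_{uv}$. It commutes with every operator that preserves cells. By (3.3), $\chi\mathcal B$ is similar to the real operator

$$
\mathcal T=\mathrm i(I-E)+V,\qquad E=E^r+E^c,\qquad V=\delta(X^r+X^c)-\epsilon^2KJ^r, \tag{E.3}
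$$

where $E$ and $V$ are Hermitian. Suppose the machine does not halt. We claim that

$$
\|(z-\mathcal T)^{-1}\|\le\epsilon^{-6}\quad\text{whenever }|z|\ge r_0:=1-(2+\xi/2)\epsilon^4. \tag{E.4}
$$

Suppose not. Then there are such a $z=a+\mathrm i(1-b)$, with $a,b$ real, and a unit $F$ with

$$
(V-a)F-\mathrm i(E-b)F=O(\epsilon^6). \tag{E.5}
$$

As $\mathcal T$ is real, we may conjugate and assume $1-b\ge0$. Write $\mathcal E=\langle F,EF\rangle\ge0$.

**Step 1: location of $z$.** Taking the inner product of (E.5) with $F$ gives $a=\langle F,VF\rangle+O(\epsilon^6)$ and $b=\mathcal E+O(\epsilon^6)$. So $a=O(\epsilon^2)$ and $(1-b)^2=|z|^2-a^2\ge1-O(\epsilon^4)$. Hence $b$ and $\mathcal E$ are $O(\epsilon^4)$. In particular, $(E^r)^{1/2}F$, $(E^c)^{1/2}F$ and $E^rF$ are $O(\epsilon^2)$.

By (E.2), $\langle F,KJ^rF\rangle=2\operatorname{Re}\langle E^rF,KJ^rF\rangle=O(\epsilon^2)$. This improves the bound on $a$:

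$$
a=O(\epsilon^3),\qquad|z|=1-\mathcal E+O(\epsilon^6). \tag{E.6}
$$

**Step 2: a lower bound on $\mathcal E$.** Let $F'=KJ^rF$, so that $\|F'\|=\|KF\|\in[1,2]$. Then $\langle F',(V-a)F\rangle=-\epsilon^2\|KF\|^2+O(\epsilon^3)$. By (E.2),

$$
\langle F',EF'\rangle=\langle KF,(I-E^r+E^c)KF\rangle\le\|KF\|^2+O(\epsilon^4).
$$

Take the inner product of (E.5) with $F'$, and use $|\langle F',EF\rangle|\le\langle F',EF'\rangle^{1/2}\mathcal E^{1/2}$. This gives $\epsilon^2\|KF\|^2\le\|KF\|\mathcal E^{1/2}+O(\epsilon^3)$. Therefore

$$
\mathcal E\ge\epsilon^4\|KF\|^2-O(\epsilon^5). \tag{E.7}
$$

**Step 3: the form of $F$.** Let $\Pi^r$ and $\Pi^c$ be the spectral projections of $E^r$ and $E^c$ for the interval $[0,\delta]$, and let $\Pi=\Pi^r\Pi^c$. These projections preserve cells. Since $\mathcal E/\delta=O(\epsilon)$, each of $\Pi^rF$, $\Pi^cF$ and $\Pi F$ equals $F+O(\epsilon^{1/2})$. We need three further estimates.

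First, (E.2) gives $\|\Pi Z^rEZ^r\Pi\|\le4\delta$. Thus

$$
\|\Pi Z^rEF\|\le\|\Pi Z^rE^{1/2}\|\,\mathcal E^{1/2}=O(\epsilon^{7/2}). \tag{E.8}
$$

In the same way, $\Pi^rZ^rE^rF=O(\epsilon^{7/2})$.

Second, $\|(I-R_2^r)F\|^2\le2\langle F,(I-R_2^r)F\rangle\le2\mathcal E/\delta=O(\epsilon)$. By (E.2),

$$
(E^r-2\delta)\Pi^rZ^rF=\Pi^rZ^rE^rF-2\delta\,\Pi^rZ^r(I-R_2^r)F=O(\epsilon^{7/2}).
$$

On the range of $\Pi^r$, the eigenvalues of $E^r-2\delta$ have modulus at least $\delta$. Hence

$$
\Pi^rZ^rF=O(\epsilon^{1/2}). \tag{E.9}
$$

Third, $J^rF=E^rJ^rF+O(\epsilon^2)$ by (E.2), while $\|\Pi^rE^r\|\le\delta$ and $\|\Pi^rZ^rE^r\|\le3\delta$. So $\Pi^rJ^rF$ and $\Pi^rZ^rJ^rF$ are $O(\epsilon^2)$, and therefore

$$
\Pi Z^rKJ^rF=O(\epsilon^2),\qquad\Pi Z^cKJ^rF=O(\epsilon^2). \tag{E.10}
$$

Now apply $\Pi Z^r$ to (E.5). By (E.6) and (E.9),

$$
\Pi Z^r(\delta X^c-a)F=\Pi^c(\delta X^c-a)\Pi^rZ^rF=O(\epsilon^{7/2}).
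$$

Together with (E.8), (E.10) and $b=O(\epsilon^4)$, this leaves $\delta\,\Pi Z^rX^rF=O(\epsilon^{7/2})$. That is, $\Pi Z^rX^rF=O(\epsilon^{1/2})$.

Let $F_{u\cdot}$ denote the rows of $F$ in cell $u$. For $u\ge1$, we have $(Z^rX^rF)_{u\cdot}=F_{u\cdot}+Z^r\Lambda_uF_{0\cdot}$. Since $\Pi F$ and $\Pi^cF$ equal $F+O(\epsilon^{1/2})$, we obtain

$$
F_{u\cdot}=C_uF_{0\cdot}+O(\epsilon^{1/2}),\qquad C_u=-\Pi^rZ^r\Lambda_u,
$$

where $\Pi^r$ and $Z^r$ are restricted to cell $u$. Each $C_u$ is a contraction acting on the row index alone.

Estimates (E.8) and (E.9) also hold with $r$ and $c$ exchanged. Applying $\Pi Z^c$ to (E.5) and using the second part of (E.10) gives $F_{\cdot v}=F_{\cdot0}D_v^\top+O(\epsilon^{1/2})$ for contractions $D_v$. Thus, with $\Psi=F_{00}$, $C_0=I$ and $D_0=I$,

$$
F_{uv}=C_u\Psi D_v^\top+O(\epsilon^{1/2}),\qquad0\le u,v\le n.
$$

**Step 4: the contradiction.** By Lemma 1(i),

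$$
\|KF\|^2-(2+\xi)=\sum_{u,v}(\kappa_{uv}^2-2-\xi)\|F_{uv}\|_F^2\ge-O(\epsilon^{1/2}).
$$

With (E.6) and (E.7), this gives $|z|\le1-(2+\xi)\epsilon^4+O(\epsilon^{9/2})<r_0$. This contradiction proves (E.4).

**Step 5: powers and approximate proportions.** Suppose that (2.2) holds up to errors of at most $\eta$. The argument for (E.1) gives $\|S_{gg'}\|\le w_{gg'}+\eta$. Shrinking each block by a scalar factor, symmetrically in $g$ and $g'$, restores (E.1) and changes $\mathcal T$ by $O(\epsilon^7)$. So the actual operator satisfies (E.4) with $2\epsilon^{-6}$ in place of $\epsilon^{-6}$. Formula (B.1) then gives $\|\mathcal T^t\|\le2\epsilon^{-6}r_0^t$.

Since $w_g\in[1/2,1]$, passing from the norm of Step 0 to $\|\cdot\|_d$ costs a factor of at most $2$. Finally, $r_0/\chi\le1-\xi\epsilon^4/2\le1-\eta$ and $4\epsilon^{-6}\le\eta^{-1}$. ∎

### F. Proof of Theorem 3(ii)

Suppose the machine halts, and take $m,\sigma_u,\sigma'_v,C_u,D_v$ from Lemma 1(ii).

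**Step 1: the weighted graphs.** For rows, use the points $(g,k,\tau)$, where $g$ is a group, $k\in[m]$ and $\tau\in\{\pm1\}$. Assign symmetric weights as follows.

- If $g,g'$ are as in one of the first two lines of (3.2), join $(g,k,\tau)$ and $(g',k,\tau)$ with weight $w_{gg'}$.
- If $g=(u,e,s)$ with $u\ge1$ and $g'=(0,e',s)$, join $(g,k,\tau)$ to each of $(g',k,-se\tau)$ and $(g',\sigma_u(k),-se\tau)$ with weight $\delta/4$. The weights add if these two points coincide.

Every point of group $g$ has total weight $w_{gg'}$ to group $g'$. Dividing by $w_g$ gives a reversible stochastic matrix with mixing matrix $P$. Build the column matrix in the same way from the $\sigma'_v$.

Restrict to functions that are odd in $\tau$, for both rows and columns. On this invariant subspace $\chi\mathcal B$ has the form (E.3). Let $\Theta$ be the operator that flips $e$, and let $\Theta_\pm=(I\pm\Theta)/2$. The weights above give

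$$
R_1^2=I,\qquad R_2=R_1\Theta,\qquad\Lambda_u=-Z\Theta_+C_u,
$$

where $R_1$ acts only on $s$ and $C_u$ acts only on $k$. Hence $X^r$ commutes with $R_1^r$ and $J^r$, and anticommutes with $\Theta^r$. Also, $E^r=2\delta\Theta_-^r$ where $R_1^r=1$, and $E^r=I-2\delta\Theta_-^r$ where $R_1^r=-1$. The same statements hold for columns.

**Step 2: a Hermitian reduction.** The operator $R_1^c$ commutes with $\mathcal T$, so we may restrict to $R_1^c=1$. Write an element of this subspace as $F_1+J^rF_2$, where $F_1,F_2$ lie in $\mathcal H=\{R_1^r=R_1^c=1\}$. We identify $\mathcal H$ with the functions of $(u,e,k;v,e',k')$. Put

$$
X=X^r+X^c,\qquad\mathcal L=2\Theta_-^r+2\Theta_-^c+\mathrm iX .
$$

For $y\in[0,2]$, in the coordinates $(F_1,F_2)$,

$$
-\mathrm i\mathcal T-(1-\epsilon^4y)I=
\begin{pmatrix}-\delta\mathcal L+\epsilon^4y&\mathrm i\epsilon^2K\\
\mathrm i\epsilon^2K&-I+2\delta(\Theta_-^r-\Theta_-^c)-\mathrm i\delta X+\epsilon^4y\end{pmatrix}. \tag{F.1}
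$$

The involution $\Sigma=\Theta^r\Theta^c$ anticommutes with $X$ and commutes with $K$, $\Theta_-^r$ and $\Theta_-^c$. So multiplying (F.1) on the left by $\operatorname{diag}(-\Sigma,\Sigma)$ gives a Hermitian matrix. Its lower right block is $-\Sigma+O(\delta)$, which is invertible. The Schur complement of this block, divided by $\delta$, is the Hermitian matrix

$$
N(y)=\Sigma\mathcal L+\epsilon\Sigma(K^2-y)+O(\epsilon^4),
$$

which is continuous in $y$. The matrix (F.1) is singular exactly when $N(y)$ is.

**Step 3: the kernel of $\mathcal L$.** Let $\mathcal N\subset\mathcal H$ consist of the functions that do not depend on $e,e'$ and equal $C_u\Psi D_v^\top$ on cells $(u,v)$, for some $\Psi\in\mathbb C^{m\times m}$. If $F$ does not depend on $e$, then

$$
(X^rF)_{0\cdot}=0,\qquad(X^rF)_{u\cdot}=Z^r(F_{u\cdot}-C_uF_{0\cdot})\quad(u\ge1). \tag{F.2}
$$

The analogous formulas hold for columns. Thus $\mathcal L$ vanishes on $\mathcal N$.

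Conversely, let $\|F\|=1$ and $\|\mathcal LF\|=\theta\le1$. Since

$$
\operatorname{Re}\langle F,\mathcal LF\rangle=2\|\Theta_-^rF\|^2+2\|\Theta_-^cF\|^2,
$$

the vector $F^\circ=\Theta_+^r\Theta_+^cF$ equals $F+O(\theta^{1/2})$. Therefore $X^rF^\circ+X^cF^\circ=-\mathrm i\mathcal LF^\circ=O(\theta^{1/2})$. The first summand is odd in $e$ and the second is even, so they are orthogonal and each is $O(\theta^{1/2})$. By (F.2) and its column analogue, $F$ is within $O(\theta^{1/2})$ of $\mathcal N$.

Taking $F\perp\mathcal N$ shows that the Hermitian matrix $\Sigma\mathcal L$ has kernel $\mathcal N$, and that its inverse on $\mathcal N^\perp$ is $O(1)$.

**Step 4: an explosive root.** By Step 3, the block of $N(y)$ on $\mathcal N^\perp$ has an inverse that is $O(1)$, and the off-diagonal blocks are $O(\epsilon)$. Also $\Sigma=I$ on $\mathcal N$. Hence the Schur complement of $N(y)$ on $\mathcal N$, divided by $\epsilon$, is

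$$
\Pi_{\mathcal N}K^2\Pi_{\mathcal N}-yI+O(\epsilon), \tag{F.3}
$$

where $\Pi_{\mathcal N}$ is the orthogonal projection onto $\mathcal N$. This matrix is Hermitian and continuous in $y$.

The smallest eigenvalue of $\Pi_{\mathcal N}K^2\Pi_{\mathcal N}$ on $\mathcal N$ is $\min_\Psi\Phi(C,D,\Psi)$, which lies in $[1,2-\xi]$ by Lemma 1(ii). So the smallest eigenvalue of (F.3) is positive at $y=0$ and negative at $y=2-\xi/2$. It vanishes at some $y$ in between. Then $\mathrm i(1-\epsilon^4y)$ is an eigenvalue of $\mathcal T$, and

$$
\rho(\mathcal B)\ge\frac{1-(2-\xi/2)\epsilon^4}{1-2\epsilon^4}\ge1+\eta .
$$

**Step 5: the networks.** Apply Lemma 2, with $m_{xx'}$ equal to $4\epsilon^{-3}$ times the weights of Step 1. These numbers are integers. In the resulting undirected networks, each node of group $g$ has $8\epsilon^{-3}w_{gg'}$ neighbors in group $g'$.

The operator $\mathcal B$ is a direct sum over pairs of connected components, so some pair of components carries the explosive eigenvalue. Since $P$ is irreducible, every component contains all groups. Counting the ties between two groups shows that their sizes in a component are equal. Finally, $(x,k)$ and $(x,k+2)$ have a common neighbor and $\nu$ is odd, so every component has at least $\nu$ nodes. The integer $\nu$ can be taken arbitrarily large. ∎

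### G. Proofs of the Corollaries

**Proof of Corollary 1.** By Theorem 3, deciding whether $\rho_{\rm und}<1$, or computing $\rho_{\rm und}$ within $\eta/2$, would decide the halting problem. This gives (i).

For (ii), suppose that the condition excludes only finitely many specifications with $\rho_{\rm und}<1$, and add these to it. The enlarged condition is verifiable, and it accepts the output of Algorithm 1 exactly when the machine does not halt. Non-halting would then be recursively enumerable, which is false.

For (iii), whether $\rho(\mathcal B)>1$ is decidable for each given pair of networks. A computable bound on the size would therefore decide halting by exhaustive search. ∎

**Proof of Corollary 2.** We have $\mathbf Y_t=\sum_{l=0}^{t-1}\mathcal B^l\mathbf U_{t-l}$. Theorem 1, with $\bar\rho<r<1$, bounds the absolute row sums of $\mathcal B^l$ by $Cr^l$. Minkowski's inequality then gives (i). With Theorem 3(i), the same inequality gives $(\mathbb E\|\mathbf Y_t\|_d^2)^{1/2}\le\eta^{-2}\sigma_U$.

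For the lower bound, the noise at time $1$ is centered and independent of all other terms. Hence

$$
\mathbb E\|\mathbf Y_t\|_F^2\ge\sigma^2\|\mathcal B^{t-1}\|_F^2\ge\sigma^2\rho(\mathcal B)^{2(t-1)}. \qquad ∎
$$
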